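# Saving Labels on a Fixed, Nearly Gaussian Distribution Can Be as Hard as Factoring

Claude

*Autonomous unpublished manuscript*

## Abstract

Active learning by confidence-rated prediction can need far fewer labels than disagreement-based active learning, but the general algorithm is not efficient. For linear classifiers, efficient substitutes have been designed one family of distributions at a time. A basic question is whether this can always be done: if a distribution admits exponential label savings, does some efficient learner tailored to it obtain them?

We show that the answer is no, assuming that factoring has no quasi-polynomial circuits. We construct one explicit distribution on $\mathbb R^d$, for infinitely many $d$, within total variation $1/d$ of the standard Gaussian. On it, the algorithm of Zhang and Chaudhuri learns every linear classifier with $\mathrm{poly}(d)\log(1/\epsilon)$ labels, down to negligibly small $\epsilon$. Every efficient learner needs $\Omega(1/\epsilon)$ labels, even if the labels are noiseless, the output is improper, and the distribution may be preprocessed without limit.

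## 1 Introduction

An active learner sees unlabelled examples and chooses which ones to have labelled. Its aim is to reach error $\epsilon$ with a number of labels that grows like $\log(1/\epsilon)$, where passive learning pays $1/\epsilon$.

Disagreement-based algorithms [CAL94, BBL09] query wherever two surviving hypotheses disagree. Zhang and Chaudhuri [ZC14] showed that it is enough to query where a *confidence-rated predictor* with small guaranteed error abstains, and this region can be much smaller. Their predictor solves a linear program with exponentially many constraints. In their main application, homogeneous linear classifiers under log-concave distributions, the cost is avoidable: algorithms built for those distributions obtain the savings efficiently [BBZ07, BL13, ABL14].

It is natural to hope that the cost is always avoidable for linear classifiers, at least without noise. The version space is then convex, and both finding a consistent classifier and testing for disagreement are linear programs. Hardness results for planning queries on an instance given as input, such as that of [PZ23], do not rule out this hope. An efficient strategy might exist for every distribution and merely be hard to find.

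In this paper, we exhibit a distribution for which no efficient strategy exists. The class consists of all linear classifiers. The distribution is explicit, easy to sample and almost Gaussian. Every target can be learned at an exponential rate from a polynomial number of unlabelled examples. Yet any small circuit that learns with $10^{-4}/\epsilon$ labels yields a small circuit for factoring.

Since the distribution is fixed, the hard instance has to be carried by the target. The proof has three ingredients.

- We build polytopes that are thin in all directions but one, where the long direction encodes the solution of the instance.
- We place a fixed set of line segments among the data. Their labels either determine the target or confine it to one of these polytopes. Hence good confidence-rated predictors exist around *every* classifier.
- We show that any rule which hits a Gaussian halfspace sufficiently more often than random sampling can be converted, without labels, into a vector correlated with its normal.

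The same tools show that confidence-rated prediction is itself intractable under the exact Gaussian distribution. Efficient predictors must abstain with constant probability on version spaces where abstention of the order of the error guarantee suffices.

## 2 Construction

### 2.1 The Setting

Let $\mathcal H$ be the class of classifiers on $\mathbb R^d$ that equal $+1$ exactly on a set $\{v\cdot x>b\}$ or $\{v\cdot x\ge b\}$, with $v=0$ allowed. We write $h_w$ for the classifier that is positive on $\{w\cdot x>1\}$, and $\mathcal N$ for the standard Gaussian distribution. Norms are Euclidean unless marked.

For a distribution $D$ on $\mathbb R^d$, let $B_D(h,r)$ be the set of $h'\in\mathcal H$ with $\mathbb P_D(h'\ne h)\le r$. The disagreement region $\mathrm{DIS}(V)$ is the set of points on which the members of $V$ are not unanimous.

A confidence-rated predictor is a possibly randomized map $P:\mathbb R^d\to\{+1,-1,0\}$, where $0$ means abstention. It has *error $\eta$ on $V$* if $\mathbb P_D(P(x)=-h(x))\le\eta$ for every $h\in V$. Let $\Phi_D(V,\eta)$ be the least abstention probability of such a predictor.

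**Fact 1** ([ZC14], Theorems 3 and 4). *Suppose the best classifier $h^*\in\mathcal H$ has error $\nu\le\epsilon$, and $\Phi_D(B_D(h^*,r),r/1000)\le\kappa r$ for all $r\ge\epsilon$, where $\kappa\ge2$. With probability $0.99$, the algorithm of [ZC14] reaches error $\nu+\epsilon$ using $\tilde O(d/\epsilon^2)$ unlabelled examples and $O\big(\kappa\log\frac1\epsilon\,(d\log\kappa+\log\log\frac1\epsilon)\big)$ labels.*

The denseness assumption of [ZC14] only absorbs an additive $\epsilon_k/256$ in the abstention probability of epoch $k$, so it is not needed in this form.

A *learner of size $N$* is a randomized Boolean circuit of size at most $N$. It reads bits of independent examples from $D$, adaptively queries labels of these examples, and outputs a circuit describing any classifier. It *learns to error $\epsilon$ with $m$ labels* if, for every noiseless target in $\mathcal H$, with probability at least $2/3$ it makes at most $m$ queries and has error at most $\epsilon$. The circuit may depend on $D$ and $\epsilon$ in any way, which models unlimited preprocessing.

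We describe reductions using exact Gaussian and uniform variables. The finitely many bits that are read can be simulated with exponentially small error and polynomial overhead.

Throughout, $\mathcal L$ is a fixed language in $\mathsf{UP}$, that is, an $\mathsf{NP}$ language with at most one witness per input. The input length $n$ is sufficiently large.

### 2.2 Main Construction

By the Cook–Levin construction, there is a 3CNF formula on $2^j$ variables, $j=O(\log n)$, whose first $n$ variables hold an input $s\in\{0,1\}^n$. The input has exactly one satisfying extension if $s\in\mathcal L$, and none otherwise.

**Local Tests.** Let $q$ be the least power of two with $q\ge n^5$, and let $\Omega=\mathbb F_q^{\,j}$. Identify the variables with $\{0,1\}^j\subset\Omega$, and call the input variables $\alpha_1,\dots,\alpha_n$. We use the following tests on assignments $\Omega\to\mathbb F_q$. Each involves at most $j+2$ points.

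- (T1) The values at any $j+2$ collinear points fit a polynomial of degree at most $j$.
- (T2) The values at any three points of an axis-parallel line fit a polynomial of degree at most $1$.
- (T3) Each variable has a value in $\{0,1\}$, and each clause is satisfied.
- (T4) The value at $\alpha_i$ is $s_i$.

Only (T4) depends on $s$. An assignment passes all tests exactly when $s\in\mathcal L$ and the assignment is the multilinear extension $P_s$ of the satisfying assignment.

**Thin Polytopes.** Set
$$\delta=\frac1{8(j+2)^2},\quad \ell=\Big\lceil\frac{2\ln q}{\delta}\Big\rceil,\quad L=\ell+j+2,\quad M=\binom{q^j}{L},\quad d=Mq^L,\quad \tau=d^{-7}.$$
Thus $n^5\le d\le2^{O(\log^5n)}$.

Index the coordinates of $\mathbb R^d$ by pairs $(S,\beta)$, where $S\subset\Omega$ has $L$ points and $\beta\in\mathbb F_q^S$. To $w\in\mathbb R^d$ we associate the signed measures $\mu_S(\beta)=\lfloor\sqrt M\rfloor\,w_{S,\beta}$. For an assignment $\gamma$ to a subset of $S$, let $\mu_S(\gamma)$ be the total mass of its extensions. The *base constraints* are
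$$\begin{aligned}
&\mu_S(\beta)\ge-\tau,\qquad \textstyle\sum_\beta\mu_S(\beta)\le1,\\
&\mu_S(\beta)\le\tau&&\text{if $\beta$ fails one of (T1)–(T3) inside $S$},\\
&\mu_S(\gamma)-\mu_{S'}(\gamma)\le\tau&&\text{for all $S,S'$ and all assignments $\gamma$ to $S\cap S'$}.
\end{aligned}$$
There are $O(d^2)$ of them. They define a bounded polytope, and we write each in the form $a\cdot w\le1$.

For each $i\le n$, fix an $L$-set $S_i\ni\alpha_i$. Define vectors $a_{i,0},a_{i,1}$ by $a_{i,b}\cdot w=\mu_{S_i}(\alpha_i\mapsto b)$. Let
$$W_s=\{w:\ w\text{ satisfies the base constraints, and }a_{i,1-s_i}\cdot w\le2\tau\text{ for all }i\}.$$
For $s\in\mathcal L$, let $u_s$ be the vector for which each $\mu_S$ is the point mass at $P_s|_S$. Then $u_s\in W_s$, and its norm $U=\sqrt M/\lfloor\sqrt M\rfloor$ lies in $[1,\sqrt2]$.

**Lemma 1.** *If $s\notin\mathcal L$, every $w\in W_s$ has norm at most $n^{-2}$. If $s\in\mathcal L$, every $w\in W_s$ is within distance $n^{-2}$ of the line spanned by $u_s$.*

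**The Distribution.** Algorithm 1 defines the distribution $D_n$. It runs in time $\mathrm{poly}(d)$ and does not depend on $s$.

> **Algorithm 1: Sampling from $D_n$**
> 1. For each base constraint $a\cdot w\le1$, form the segment $[0,a]$, called a *spoke*.
> 2. For each $i\le n$, form the segment from $a_{i,0}/\tau$ to $a_{i,0}/\tau-a_{i,1}/\tau^2$, called the $i$-th *switch*.
> 3. On each spoke and switch, place as few equally spaced *centres* as possible, including both endpoints, so that neighbours are at $\ell_1$-distance at most $1/4$.
> 4. The *window* at a centre $z$ consists of all segments joining two of the points $z\pm e_1,\dots,z\pm e_d$. Let $\mathcal S$ be the law of a uniform point on a uniform segment of a uniform window.
> 5. Return a sample from $D_n=(1-\frac1d)\mathcal N+\frac1d\mathcal S$.

**What Do the Windows Reveal?** A hyperplane that passes through the middle of a window is essentially determined by the labels in that window. Otherwise each spoke and switch has a single label. The spokes then impose the base constraints, and the switches select one input $s$. This is what handles mixtures of solutions for different inputs, which convex constraints alone cannot exclude.

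**Lemma 2.** *There is an absolute constant $c$ with the following property. Let $h\in\mathcal H$, $2^{-n}\le r\le d^{-c}$ and $V=B_{D_n}(h,r)$. Then $\mathcal S(\mathrm{DIS}(V))\le d^cr$, and at least one of the following holds.*

*(a) $\mathcal N(\mathrm{DIS}(V))\le d^cr$.*

*(b) There are $s\in\{0,1\}^n$ and $\sigma\in\{\pm1\}$ such that each member of $V$ equals $\sigma h_w$, $\mathcal N$-almost everywhere, for some $w\in W_s$.*

For the hard targets, the windows reveal $s$ and nothing else.

**Lemma 3.** *Let $s\in\mathcal L$ and $1/d\le t\le1/3$. Then $h_{tu_s}$ is $+1$ on all windows of the switches with $s_i=0$, and $-1$ on all other windows.*

### 2.3 Confidence-Rated Predictor

In case (b) of Lemma 2, the weight vectors are close to a line. A predictor that knows this line needs to abstain very little.

**Lemma 4.** *Let $V$ be a set of classifiers $h_w$ whose vectors $w$ all lie within $n^{-2}$ of one line through the origin. If $V\subseteq B_{\mathcal N}(h,r)$ for some $h\in V$ and $r\ge2^{-n}$, then $\Phi_{\mathcal N}(V,r/2000)\le Cr$ for an absolute constant $C$.*

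### 2.4 From Label Savings to Directions

A *selector* is a randomized procedure that receives $N$ points and returns a set $I$ of their indices. Algorithm 2 estimates the gradient of a smoothed version of its selection probability.

> **Algorithm 2: Extracting a Direction from a Selector**
> 1. Set $R=4\sqrt{\ln N}$ and $\varrho=\sqrt{1-R^{-2}}$. Draw $x\sim\mathcal N$.
> 2. Repeat $\lceil128R^4N^2d\rceil$ times. Draw $x'\sim\mathcal N$ and a uniform index $i\le N$. Run the selector with $\varrho x+x'/R$ in position $i$ and fresh Gaussian points elsewhere. Record $\varrho RN\,\mathbf 1[i\in I]\,x'$.
> 3. Return the average $z$ of the recorded vectors.

**Lemma 5.** *Let $N$ be sufficiently large, let $u$ be a unit vector, and let $p=\mathcal N(u\cdot x>T)\le1/400$. Suppose that, on $N$ independent Gaussian points, a selector satisfies $\mathbb E|I|\le1/(400p)$ and selects a point with $u\cdot x>T$ with probability at least $1/3$. Then with probability at least $N^{-10}/2$, Algorithm 2 returns $z\ne0$ with*
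$$u\cdot z\ \ge\ \frac{\|z\|}{1024\ln^{3/2}N}.$$

## 3 Performance Guarantees

We first show that $D_n$ is statistically easy. This part needs no complexity assumption.

**Theorem 1 (Label Complexity).** *For every $h\in\mathcal H$ and every $r\ge2^{-n}$,*
$$\Phi_{D_n}\big(B_{D_n}(h,r),\,r/1000\big)\le d^{O(1)}\,r.$$
*Consequently, for every $\epsilon\in[2^{-n},1/4]$ and every labelling with best-in-class error $\nu\le\epsilon$, the algorithm of [ZC14] reaches error $\nu+\epsilon$ with probability $0.99$, using $d^{O(1)}\log(1/\epsilon)$ labels and $\tilde O(d/\epsilon^2)$ unlabelled examples.*

Our main result is that obtaining these savings is as hard as deciding $\mathcal L$.

**Theorem 2 (Computational Lower Bound).** *Let $2^{-n}\le\epsilon\le10^{-4}$. Suppose a learner of size $N\le2^n$ learns $\mathcal H$ under $D_n$ to error $\epsilon$ with $10^{-4}/\epsilon$ labels. Then $\mathcal L$ is decided on all inputs of length $n$ by a circuit of size $\mathrm{poly}(N,d,1/\epsilon)$.*

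**Comparison.** Passive learning by linear programming is efficient and uses $O(\frac d\epsilon\log\frac1\epsilon)$ labels. So if $\mathcal L$ is hard, an efficient active learner improves on this bound by a factor of at most $O(d\log\frac1\epsilon)$.

Theorem 1 covers all targets, so the gap is between worst-case label complexities of one learning problem. It is not caused by pool size, since Theorem 1 uses a polynomial pool. Nor is it sensitive to the accuracy. The value $2^{-n}$ is smaller than every inverse quasi-polynomial in $d$, so polynomially many labels give the inefficient learner negligible error.

### 3.1 Hardness of Confidence-Rated Prediction

The optimal predictor of [ZC14] cannot be approximated efficiently, even when the test distribution is exactly Gaussian.

**Theorem 3.** *Let $2^{-n}\le\eta\le10^{-4}$. For each $s\in\{0,1\}^n$, one can construct in time $\mathrm{poly}(d)$ a training set whose version space $V_s\subseteq\mathcal H$ satisfies $\Phi_{\mathcal N}(V_s,\eta)=O(\eta)$.*

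*Suppose a randomized circuit of size $N$ receives the training set and a Gaussian test point and, for every $s$, has error $\eta$ on $V_s$ and abstention probability at most $1/1200$. Then $\mathcal L$ is decided on inputs of length $n$ by a circuit of size $\mathrm{poly}(N,d,1/\eta)$.*

### 3.2 Case Study: Factoring

Let $\mathcal L$ consist of the pairs $(A,k)$ such that the integer $A$ has a prime factor at most $k$. The sorted prime factorization is a unique witness, so $\mathcal L\in\mathsf{UP}$. Deciding $\mathcal L$ allows factoring by binary search.

**Corollary 1.** *Let $D_n$ be built from this language.*

*(1) Suppose factoring has no circuits of size $2^{\mathrm{polylog}\,n}$, and let $2^{-\mathrm{polylog}\,d}\le\epsilon\le10^{-4}$. Then $d^{O(1)}\log(1/\epsilon)$ labels suffice to learn $\mathcal H$ under $D_n$. Every family of learners of size $2^{\mathrm{polylog}\,d}$ needs more than $10^{-4}/\epsilon$ labels for infinitely many $n$.*

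*(2) Suppose factoring has no circuits of size $2^{O(n^a)}$, for some $a\in(0,1)$, and let $\epsilon=2^{-n^{a/2}}$. Then $\exp(O((\log\log\frac1\epsilon)^5))$ labels suffice. Every family of learners of size $\mathrm{poly}(d,1/\epsilon)$ needs more than $10^{-4}/\epsilon$ labels for infinitely many $n$.*

Any other hard language in $\mathsf{UP}$ can replace factoring.

## 4 Related Work

Bounds that improve on disagreement-based learning include the splitting index [D05], the abstention bound of [ZC14], and the optimal first-order bound of [H25]. For linear classifiers, [GSS13] give an efficient greedy algorithm that is competitive for labelling a pool exactly, under a margin assumption. The algorithm of [TD17] attains splitting bounds when the target is drawn from a prior that can be sampled.

The closest hardness result is due to Price and Zhou [PZ23]. Their algorithm is $O(\log|\mathcal H|)$-competitive in time polynomial in $|\mathcal H|$, and they show that improving the logarithmic factor is NP-hard when the class and distribution are inputs. They also ask whether structured classes allow faster algorithms. Our results give a negative answer for linear classifiers, even with the distribution fixed in advance. We know of no earlier separation of this kind for linear classifiers under a fixed distribution.

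For the exact Gaussian, [DKM24] prove an information-theoretic lower bound of $\tilde\Omega(d/(\epsilon\log N))$ labels with a pool of size $N$. Unlimited pools restore logarithmic rates [S26]. That obstacle concerns pool size, and by Theorem 1 it is absent under $D_n$. Like [DKM24], we turn a learner into a procedure that finds examples of the rare class.

Computational gaps in passive learning appear in [DGR00, DLS13, BKST25]. The last of these also treats improper learners under a worst-case assumption, by simulating labels that happen to be correct. Hardness with preprocessing was studied for decoding in [BN90].

Several of our tools are classical. The base constraints form a Sherali–Adams relaxation [SA90]. Hardness of quadratic and norm maximization over polytopes was developed in [FL92, BR95, B02]; Lemma 1 needs the further property that all long vectors point the same way. Its proof uses local correction of polynomials [BF90] and the smoothing of nearly consistent local distributions from [RS09]. Estimating gradients of a Gaussian smoothing from queries is used in [DKKTZ24].

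## 5 Conclusion

Even for noiseless linear classifiers, a distribution can admit exponential label savings that no efficient learner obtains. The result has three limitations. The dimension is quasi-polynomial in $n$, so we need quasi-polynomial hardness. The exponent of $d$ in Theorem 1 is large, while Theorem 2 lacks the factor $d$ of the passive bound. Finally, the distribution was built for the purpose, and we do not know whether a commonly studied one has such a gap.

## A Additional Notation and Gaussian Estimates

Let $g$ and $G$ be the density and upper tail of a standard normal variable. For $T\ge0$ we use the standard bounds $G(T)\le e^{-T^2/2}$ and
$$\frac{g(T)}{T+1}\le G(T)\le\frac{2g(T)}{T+1}.\tag{1}$$
Expanding the square in the density gives
$$g(T+z)\le g(T)e^{T|z|}\ \text{ for all }z,\qquad g(T+z)\ge g(T)/5\ \text{ for }|z|\le\tfrac1{T+1}.\tag{2}$$
For $T\ge1$ it follows that
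$$G\big(T-\tfrac1{4T}\big)\le G(T)+\tfrac{e^{1/4}}{4T}\,g(T)\le2G(T).\tag{3}$$
Let $\xi,\zeta$ be independent standard normal variables, and let $0<\lambda\le1/(T+1)$ and $A>0$. By (2), conditioning on $\zeta$ for the second bound,
$$\mathbb P(|\xi-T|\le A\lambda)\le2Ae^A\lambda g(T),\tag{4}$$
$$\mathbb P\big(A\lambda<|\xi-T|\le\lambda(1+|\zeta|)\big)\le\omega(A)\,\lambda g(T).\tag{5}$$
Here $\omega(A)=2\,\mathbb E\big[(1+|\zeta|)e^{1+|\zeta|};\,1+|\zeta|>A\big]$, which tends to $0$ as $A\to\infty$.

## B Proofs related to the properties of Algorithm 1

**Proof (of Lemma 2).** Let $J=d^{O(1)}$ be the total number of window segments, and set $\Delta=dJr$. Every $h'\in V$ differs from $h$ on at most a $\Delta$ fraction of each segment. For large enough $c$ we have $\Delta\le1/100$.

Along a segment, every classifier is monotone. So if $h'(x)\neq h(x)$, then $h'$ keeps the value $h'(x)$ from $x$ to one of the endpoints. This is impossible when $x$ is at relative distance more than $\Delta$ from both endpoints and from the point, if any, where $h$ changes sign. Hence $\mathcal S(\mathrm{DIS}(V))\le4\Delta$.

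Let $f(x)=v\cdot x-b$ define $h$. Say that $h$ *cuts* the window at $z$ if $v\ne0$ and $|f(z)|\le\|v\|_\infty/2$.

*Case 1: $h$ cuts the window at some $z$.* Normalize so that $\|v\|_\infty=1$. Then $|f|\le3/2$ at all vertices $z\pm e_k$. Two opposite vertices $X_+,X_-$ satisfy $f(X_+)\ge1/2$, $f(X_-)\le-1/2$ and $f(X_+)-f(X_-)=2$.

Let $h'\in V$ be defined by $f'$. Each label of $h$ occupies at least a quarter of $[X_+,X_-]$, so $h'$ also changes from $+1$ to $-1$ along this segment. Normalize so that $f'(X_+)-f'(X_-)=2$. The positive fractions of the segment are then $f(X_+)/2$ and $f'(X_+)/2$. Thus $|f'(X_\pm)-f(X_\pm)|\le2\Delta$.

Let $X$ be any other vertex, and let $\pi$ be the fraction of $[X_+,X]$ that $h$ labels $-1$. Then $\pi\le3/4$ and
$$\max(-f(X),0)=f(X_+)\,\frac{\pi}{1-\pi}.$$
The same identity holds for $f'$, with a fraction within $\Delta$ of $\pi$. So the negative parts of $f(X)$ and $f'(X)$ differ by $O(\Delta)$. The segment $[X_-,X]$ gives the same conclusion for the positive parts.

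Therefore $|f-f'|=O(\Delta)$ at all vertices, and $|f(x)-f'(x)|\le O(\Delta)(1+\|x-z\|_1)$ everywhere. It follows that
$$\mathrm{DIS}(V)\subseteq\{x:|f(x)|\le O(\Delta)(1+\|z\|_1+\|x\|_1)\}.$$
Under $\mathcal N$, we have $\|x\|_1\le d^2$ except with probability $2de^{-d^2/2}\le r$. The variable $f(x)$ is normal with variance at least $1$, and $\|z\|_1=d^{O(1)}$. This gives (a).

*Case 2: $h$ cuts no window.* Fix a centre $z$. Then $h$ equals $h(z)$ on the middle half of each segment $[z-e_k,z+e_k]$. Since $\Delta<1/8$, each $h'\in V$ takes this value somewhere on $[z+e_k/4,z+e_k/2]$ and somewhere on its mirror image. Both label regions of $h'$ are convex, so $h'=h(z)$ on the closed $\ell_1$-ball of radius $1/4$ around $z$.

This ball contains the neighbouring centres. So each spoke and each switch carries one label, common to all of $V$. The spokes share the origin, and hence share their label. After negating all classifiers if necessary, this label is $-1$. Set $s_i=0$ if switch $i$ is positive, and $s_i=1$ otherwise.

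Let $h'\in V$ be defined by $v'\cdot x-b'$. Since $h'(0)=-1$, we have $b'\ge0$. If $b'=0$, then $a\cdot v'\le0$ for every base constraint. The base polytope is bounded, so $v'=0$ and $h'=h_0$; in this case put $w=0$. If $b'>0$, put $w=v'/b'$. In both cases $h'=h_w$ almost everywhere, and the spokes show that $w$ satisfies the base constraints.

If switch $i$ is negative, its first endpoint gives $a_{i,0}\cdot w\le\tau$. If it is positive, its second endpoint gives
$$a_{i,1}\cdot w\le\tau\,a_{i,0}\cdot w\le\tau(1+d\tau)\le2\tau.$$
Thus $w\in W_s$, which is (b). ∎

**Proof (of Lemma 3).** Let $w=tu_s$. On a spoke, $w\cdot z\le t\le1/3$. On a switch with $s_i=1$, we have $w\cdot z\le0$. On a switch with $s_i=0$, we have $w\cdot z=t/\tau\ge2$. Moving from a centre to a point of its window changes the inner product by at most $\|w\|_\infty\le1/3$. ∎

## C Remaining Proofs from Section 2

**Proof (of Lemma 1).** Fix $w\in W_s$, with associated measures $\mu_S$.

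*Step 1: exact consistency.* The characters of the additive group $\mathbb F_q^S$ take values $\pm1$. The *support* of a character is the set of points on which it depends. For each set of at most $L$ points, fix one $L$-set containing it.

Define a signed measure on $\mathbb F_q^S$ by giving each character the Fourier coefficient that it has under $\mu_{S'}$, where $S'$ is the fixed superset of its support. These coefficients do not depend on $S$, so the new measures have exactly consistent marginals.

By the last base constraint, each coefficient has changed by at most $q^L\tau\le d\tau$. By Fourier inversion, so has each entry. Add $2d\tau$ to every entry, and call the result $\tilde\mu$. It is nonnegative and consistent, and so defines a measure on the assignments to any set of at most $L$ points.

Every entry has moved by at most $3d\tau$. Consequently:

- the total mass is at most $2$;
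- each test (T1)–(T4) fails with mass at most $9d^2\tau\le d^{-4}$;
- the corresponding vector $\tilde w$ is within $1/d$ of $w$.

Call a value $b$ at a point $\alpha$ *wrong* if $s\notin\mathcal L$ or $b\ne P_s(\alpha)$. Otherwise call it *right*.

*Step 2: wrong values are never nearly certain.* Let $\gamma$ be an assignment to at most $\ell$ points with $\tilde\mu(\gamma)\ge d^{-2}$. Conditioning on $\gamma$ gives consistent distributions on sets of at most $j+2$ points. Under them, each test fails with probability at most $d^{-2}$. We claim that
$$\mathbb E_{\alpha\in\Omega}\ \max_{b\text{ wrong at }\alpha}\ \tilde\mu(\alpha\mapsto b\mid\gamma)\le1-\delta.\tag{6}$$
Suppose not. Then there are wrong values $b(\alpha)$ such that $e(\alpha)=1-\tilde\mu(\alpha\mapsto b(\alpha)\mid\gamma)$ has mean less than $\delta$.

Fix any $\alpha$ and distinct nonzero $t_1,\dots,t_{j+1}\in\mathbb F_q$. For a uniform nonzero direction $\theta$, each point $\alpha+t_k\theta$ is uniform on $\Omega\setminus\{\alpha\}$. So some direction has $\sum_ke(\alpha+t_k\theta)\le2(j+1)\delta$. Let $b^\circ(\alpha)$ be the value at $\alpha$ interpolated from the values $b(\alpha+t_k\theta)$. By (T1), the conditional probability of $\alpha\mapsto b^\circ(\alpha)$ is at least
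$$1-2(j+1)\delta-d^{-2}\ \ge\ 1-\frac1{4(j+2)}.$$
This holds for every $\alpha$. So for any test, all its points take their values under $b^\circ$ with probability at least $3/4$. The test fails with probability at most $d^{-2}$, and therefore $b^\circ$ passes it.

Hence $s\in\mathcal L$ and $b^\circ=P_s$. But then $e(\alpha)\ge3/4$ for all $\alpha$, a contradiction. This proves (6).

*Step 3: entirely wrong assignments have small norm.* Draw $L$ distinct random points one at a time. Let $C_k$ be the expectation of $\sum_\gamma\tilde\mu(\gamma)^2$, where $\gamma$ ranges over the assignments to the first $k$ points with all values wrong. Then $C_0\le4$, and $C_k$ is nonincreasing.

Let $k<\ell$. The assignments with $\tilde\mu(\gamma)<d^{-2}$ contribute at most $2d^{-2}$ to the sum. For each other assignment, (6) shows that adding a point multiplies its contribution in expectation by at most $(1-\delta)/(1-L/|\Omega|)\le1-\delta/2$. Thus $C_{k+1}\le(1-\delta/2)C_k+2d^{-2}$, and
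$$C_L\le4e^{-\delta\ell/2}+2\ell d^{-2}=O(1/q).$$
If $s\notin\mathcal L$, all values are wrong, so $\|\tilde w\|^2=U^2C_L=O(n^{-5})$. This proves the first assertion.

*Step 4: right values occur together.* Let $s\in\mathcal L$, and let $E_\alpha$ be the event that the value at $\alpha$ is right. Fix a line and $j+1$ base points on it. Let $Q$ be the polynomial of degree at most $j$ interpolating the values at the base points.

For two points $\alpha,\alpha'$ of the line, consider the joint measure on them and the base points, which is defined since $j+3\le L$. By (T1), both values agree with $Q$ except on mass $2d^{-4}$. If $Q$ is the restriction of $P_s$, both are then right. Otherwise $Q$ agrees with $P_s$ on at most $j$ of the $q$ points of the line. Averaging over pairs and lines gives
$$\mathbb E_{\alpha\ne\alpha'}\ \tilde\mu(E_\alpha\,\triangle\,E_{\alpha'})=O(j/q).\tag{7}$$
By a union bound, the assignments to a random $S$ that have both right and wrong values carry expected mass $O(Lj/q)$.

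Put $t=\mathbb E_\alpha\,\tilde\mu(E_\alpha)$. By (7), $\mathbb E_\alpha|\tilde\mu(E_\alpha)-t|=O(j/q)$. For $\alpha\in S$, the numbers $\tilde\mu(E_\alpha)$ and $\tilde\mu(P_s|_S)$ differ by at most the mixed mass. Therefore $\mathbb E_S|\tilde\mu(P_s|_S)-t|=O(Lj/q)$.

All these quantities are at most $2$, so their squares obey the same bounds. Summing over the right, mixed and entirely wrong coordinates,
$$\|\tilde w-tu_s\|^2=O(Lj/q)+U^2C_L=O(n^{-5}\log^4n).$$
The second assertion follows. ∎

**Proof (of Lemma 4).** Fix $A$ with $202\,\omega(A)\le1/2000$. Write $p(h')=\mathcal N(h'=+1)$.

*Case 1: $p(h)>100r$.* Let $h=h_w$, $T=1/\|w\|$ and $\xi=Tw\cdot x$, so that $h$ is positive when $\xi>T$. Put $\lambda=35r/g(T)$. By (1), $g(T)/(T+1)>50r$, so $\lambda<1/(T+1)$.

For $h_{w'}\in V$, write $w'\cdot x=a\xi+b\zeta$, with $\zeta$ standard normal and independent of $\xi$. If $a\le0$, then $h_{w'}$ is negative on at least half of the positive region of $h$, which is impossible. So $h_{w'}$ is positive exactly when $\xi>T+Z$, where $Z=m_0+m_1\zeta$ for some constants $m_0,m_1$.

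With probability at least $G(1)>1/7$, we have $|Z|\ge|m_0|+|m_1|$. By (2),
$$r\ \ge\ \mathbb E|G(T+Z)-G(T)|\ \ge\ \frac{g(T)}{35}\min\Big(|m_0|+|m_1|,\frac1{T+1}\Big).$$
Hence $|m_0|+|m_1|\le\lambda$, and so $|Z|\le\lambda(1+|\zeta|)$.

Abstain when $|\xi-T|\le A\lambda$, and predict $h$ otherwise. By (4), the abstention probability is $O(r)$. By (5), the error is at most $35\,\omega(A)r\le r/2000$.

*Case 2: $p(h)\le100r$.* If $r\ge1/202$, abstain everywhere. Otherwise define $T>0$ by $G(T)=101r$, and put $\lambda=1/(T+1)$. By (1), $\lambda g(T)\le101r$.

Let $u$ be a unit vector spanning the given line, and let $\xi=u\cdot x$. Abstain when $|\xi|\ge T-A\lambda$, and predict $-1$ otherwise. By (4), the abstention probability is $O(r)$.

Consider $h_{w'}\in V$. If $p(h_{w'})\le r/2000$, its error constraint holds. Otherwise let $T'=1/\|w'\|$. Since $r/2000<G(T')\le101r$, we have $T\le T'=O(\sqrt n)$. Write $T'w'\cdot x=a\xi+b\zeta$. Then $|a|\le1$ and $|b|\le T'n^{-2}\le\lambda$.

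A positive label thus forces $|\xi|>T-\lambda|\zeta|$. So an error requires $A\lambda<T-|\xi|<\lambda|\zeta|$. By (5), this has probability at most $202\,\omega(A)r\le r/2000$. ∎

**Proof (of Lemma 5).** Let $f(x)$ be the sum over $i$ of the probability that $i$ is selected when $x$ is placed in position $i$ and the other points are Gaussian. Then, for $x\sim\mathcal N$,
$$0\le f\le N,\qquad \mathbb Ef\le\frac1{400p},\qquad \mathbb E[f;\,u\cdot x>T]\ge\frac13.$$
In particular $Np\ge1/3$. Together with $p\le1/400$, this gives $1\le T\le R/2$. Define
$$F(x)=1+\mathbb E_{x'}f(\varrho x+x'/R),\qquad\text{so that}\qquad \nabla F(x)=\varrho R\ \mathbb E_{x'}[x'f(\varrho x+x'/R)].$$

*The gradient is small relative to $F$.* For a unit vector $e$, split the expectation of $|e\cdot x'|\,f$ according to whether $|e\cdot x'|\le R$. This bounds it by $R(F-1)+2Ng(R)\le RF$. Therefore
$$\|\nabla F(x)\|\le R^2F(x)\quad\text{for all }x.\tag{8}$$

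*The function $F$ grows along $u$.* Let $\psi(t)=\mathbb E[F\mid u\cdot x=t]\ge1$. We have $\mathbb EF=1+\mathbb Ef\le1/(200p)$. The interval $[-1,0]$ has normal mass above $0.34$, so some $t_0\in[-1,0]$ has $\psi(t_0)\le1/(68p)$.

The point $x''=\varrho x+x'/R$ is standard Gaussian. Given $x''$, the variable $u\cdot x$ is normal with mean $\varrho\,u\cdot x''$. Hence
$$\mathbb E[F;\,u\cdot x>\varrho T]\ \ge\ \tfrac12\,\mathbb E[f(x'');\,u\cdot x''>T]\ \ge\ \tfrac16.$$
The region $u\cdot x>R$ contributes at most $(N+1)N^{-8}\le1/12$ to this. Also $T-\varrho T\le T/R^2\le1/(4T)$, so $G(\varrho T)\le2p$ by (3). Thus some $t_1\in[\varrho T,R]$ has $\psi(t_1)\ge1/(24p)$. Since $68/24>e$,
$$\int_{t_0}^{t_1}\frac{\psi'(t)}{\psi(t)}\,dt\ge1,\qquad t_1-t_0\le2R.\tag{9}$$

*Useful gradients are not too rare.* Let $\mathcal G=\{x:u\cdot\nabla F(x)\ge F(x)/(4R)\}$. By (8) and $F\le N+1$,
$$\psi'(t)=\mathbb E[u\cdot\nabla F\mid u\cdot x=t]\le\frac{\psi(t)}{4R}+R^2(N+1)\,\mathbb P(\mathcal G\mid u\cdot x=t).$$
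Divide by $\psi\ge1$ and integrate, using $g(t)\ge g(R)$ on $[t_0,t_1]$. With (9), this gives
$$\mathcal N(\mathcal G)\ge\frac{g(R)}{2R^2(N+1)}\ge N^{-10}.$$

*Estimation.* Given $x$, the recorded vectors are independent, with mean $\nabla F(x)$ and expected squared norm at most $R^2N^2d$. By Chebyshev's inequality, $\|z-\nabla F(x)\|\le1/(8R)$ with probability at least $1/2$.

If also $x\in\mathcal G$, then $F\ge1$ and (8) give $u\cdot z\ge F(x)/(8R)$ and $\|z\|\le2R^2F(x)$. The ratio is at least $1/(16R^3)=1/(1024\ln^{3/2}N)$. ∎

## D Proofs from Section 3

**Proof (of Theorem 1).** Let $V=B_{D_n}(h,r)$. If $r>d^{-c}$, abstain everywhere. Otherwise apply Lemma 2.

The union of the windows is $\mathcal N$-null, so we may define the predictor on it separately. There we abstain on $\mathrm{DIS}(V)$ and predict $h$ elsewhere. This makes no errors and abstains on mass at most $d^cr$.

In case (a), we use the same rule off the windows. In case (b), note that $V\subseteq B_{\mathcal N}(h,2r)$. Lemmas 1 and 4, applied to $\sigma V$, then give a predictor with error $r/1000$ and abstention probability $O(r)$ under $\mathcal N$.

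This proves the bound on $\Phi$. The label complexity follows from Fact 1. ∎

Both lower bounds end with the same step.

**Lemma 6.** *Let $d\le N'\le2^{n+2}$. Suppose a randomized circuit of size $K$, given $s$, acts as a selector on $N'$ points. Suppose that for each $s\in\mathcal L$ it satisfies the hypotheses of Lemma 5 with $u=u_s/U$. Then $\mathcal L$ is decided on inputs of length $n$ by a circuit of size $\mathrm{poly}(K,N')$.*

**Proof.** Given $s$, run Algorithm 2 independently $(N')^{11}$ times. For each output $z$, maximize $z\cdot w$ over $W_s$ by linear programming. Accept if some maximum exceeds $n^{-2}\|z\|$.

If $s\notin\mathcal L$, Lemma 1 shows that we never accept. If $s\in\mathcal L$, then by Lemma 5, with probability $1-o(1)$ some $z\ne0$ has $z\cdot u_s=\Omega(n^{-3/2})\|z\|$. Since $u_s\in W_s$, we accept.

Repeat until the failure probability is below $2^{-n}$. Then fix a random string that works for all inputs. ∎

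**Proof (of Theorem 2).** Let $m=\lfloor10^{-4}/\epsilon\rfloor$ and $p=8\epsilon$, and define $T$ by $G(T)=p$. Then $3\le T=O(\sqrt n)$, so $t=1/(TU)$ lies in $[1/d,1/3]$. For $s\in\mathcal L$, the target $h^*=h_{tu_s}$ is positive exactly when $(u_s/U)\cdot x>T$.

Given any $s$, define a selector on $N'=\max(d,N+\lceil1/\epsilon\rceil)$ Gaussian points as follows.

1. Independently with probability $1/d$, replace each of the first $N$ points by a sample from $\mathcal S$. Give the resulting examples to the learner.
2. Answer queries on window points by the rule of Lemma 3, which needs only $s$. Answer every query on a Gaussian point with $-1$, and select that point. Stop if the learner attempts more than $m$ queries.
3. If the learner outputs a classifier $\hat h$, evaluate it on the next $\lceil1/\epsilon\rceil$ points. Select the first one that it labels $+1$, if there is one.

The selector has size $\mathrm{poly}(N,d,1/\epsilon)$. It selects at most $m+1\le2\cdot10^{-4}/\epsilon\le1/(400p)$ points.

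Let $s\in\mathcal L$. Couple this simulation with a true run on $h^*$ that uses the same examples and random bits. The two runs coincide until a truly positive Gaussian point is queried. So with probability at least $2/3$, either step 2 selects such a point, or the simulation outputs an $\hat h$ with error at most $\epsilon$ under $D_n$.

In the second case, the error of $\hat h$ under $\mathcal N$ is at most $2\epsilon=p/4$. Then $\hat h$ is positive with probability at least $6\epsilon$. Conditionally on being positive, it is correct with probability at least $3/4$. The points of step 3 are independent of $\hat h$, so that step selects a truly positive point with probability at least $\frac34(1-e^{-6})>\frac12$.

Overall, a truly positive point is selected with probability at least $1/3$. Lemma 6 completes the proof. ∎

**Proof (of Theorem 3).** Choose a rational $t\in(0,1]$ with $O(\log d)$ bits such that $T=1/(tU)$ satisfies $p:=G(T)\in[4\eta,8\eta]$. Write every constraint of $W_s$ as $a\cdot w\le1$. The training set consists of the origin and the points $a/t$, all labelled $-1$. As in the proof of Lemma 2, its version space is $\{h_w:w\in tW_s\}$, up to $\mathcal N$-null sets.

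For $w\in W_s$, each $\mu_S$ has $\ell_1$-norm at most $1+2d\tau$. So $\|w\|\le(1+2d\tau)U$. By (3), every member of $V_s$ has positive mass at most $2p$. Thus $h_0\in V_s\subseteq B_{\mathcal N}(h_0,2p)$. Lemmas 1 and 4 give $\Phi_{\mathcal N}(V_s,\eta)=O(\eta)$.

Now let $s\in\mathcal L$, and consider the given predictor. Since $h_0\in V_s$, it predicts $+1$ with probability at most $\eta$. Since $h_{tu_s}\in V_s$, it predicts $-1$ on at most $\eta$ of the mass where $h_{tu_s}$ is positive. So it abstains on at least $p-2\eta\ge p/2$ of that mass.

Among $\lceil2/p\rceil$ Gaussian points, select those on which the predictor abstains. The expected number selected is at most $(3/p)/1200=1/(400p)$. With probability at least $1-1/e$, some selected point is positive under $h_{tu_s}$. Pad with unused points if there are fewer than $d$, and apply Lemma 6. ∎

**Proof (of Corollary 1).** Both upper bounds follow from Theorem 1 and $d\le2^{O(\log^5n)}$.

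Suppose a family of learners of the stated size used at most $10^{-4}/\epsilon$ labels for all large $n$. Theorem 2 and binary search would give factoring circuits of size $2^{\mathrm{polylog}\,n}$ in case (1), and of size $2^{O(n^{a/2})}$ in case (2). Each contradicts the corresponding assumption. ∎
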